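# Strong Underrelaxation in Multiplicative Row-Action Methods for Inconsistent Systems

Claude

*Autonomous unpublished manuscript*

**Summary.** We study two multiplicative counterparts of Kaczmarz's method, MART and the row-action maximum likelihood algorithm RAMLA, for nonnegative systems with positive data. For every such system without zero rows or columns, MART has a limit cycle from every positive starting point once the relaxation parameter is small enough. As the parameter goes to zero, the cycle shrinks to the Kullback-Leibler solution of least relative entropy. The threshold is inversely proportional to a condition measure of the matrix, and this order is sharp. Under a nondegeneracy condition RAMLA also has limit cycles for small parameters, but they shrink to the maximum likelihood solution of least weighted $\ell^1$ norm, whatever the starting point. Without that condition it can fail to have a limit cycle for all small parameters.

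*Subject Classifications:* AMS: 65F10, 90C25, 92C55

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be a nonnegative matrix with no zero row or column, and let $b>0$. Two standard row-action methods for the problem

$$Ax=b,\qquad x\ge 0, \tag{1.1}$$

start from a vector $x^0>0$ and correct it by multiplication. With $i=k \bmod m+1$ and a relaxation parameter $\lambda>0$, they are

$$x_j^{k+1}=x_j^k\left(\frac{b_i}{(Ax^k)_i}\right)^{\lambda a_{ij}}, \tag{1.2}$$

$$x_j^{k+1}=x_j^k\left(1+\lambda a_{ij}\Big(\frac{b_i}{(Ax^k)_i}-1\Big)\right). \tag{1.3}$$

The first is MART, due to Gordon, Bender and Herman [13]. Its block form includes iterative proportional fitting. The second is RAMLA, due to Browne and De Pierro [3]. Its block form is a relaxed version of the ordered subsets EM method of emission tomography [19]. If (1.1) is solvable and $\lambda$ is not too large, both methods converge to a solution [5, 9].

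With measured data, (1.1) usually has no solution. One then asks whether the subsequences $\{x^{pm+i}\}_{p\ge0}$ converge, in which case the method is said to have a *limit cycle*. For Kaczmarz's method Tanabe [22] proved that they do. Censor, Eggermont and Gordon [8] showed that under strong underrelaxation, $\lambda\to0$, the cycle shrinks to the weighted least squares solution nearest to $x^0$. Their theorem does not extend to projections onto arbitrary convex sets [11]; see [10] for a survey.

Much less is known about (1.2) and (1.3). Byrne [6, 7] reports that limit cycles are always observed, and notes that a proof is lacking. Their existence is known for proportional fitting with two margins [2, 12]. The simultaneous version of MART converges to the Kullback-Leibler solution of least relative entropy [4]. RAMLA with parameters that tend to zero and have a divergent sum converges when the likelihood is strictly concave [1, 3, 15].

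The main difficulty is that the best approximate solutions of (1.1) tend to lie on the boundary of the orthant, and need not be unique. At such points the linearized iteration can be degenerate, so a perturbation argument like that of [8] does not apply to every system. We obtain the following results, the first three also for blocks.

* The theorem of [8] holds for MART, for every system (1.1) and every $x^0>0$. The threshold for $\lambda$ and the $O(\lambda)$ error bound are independent of $x^0$ (Theorem 1).
* Strongly underrelaxed RAMLA selects, in time average, the maximum likelihood solutions that solve a certain linear program. Under a nondegeneracy condition it has a limit cycle, which is sparse and independent of $x^0$ (Theorem 2).
* RAMLA with a parameter $\lambda_p$ in cycle $p$, small enough to preserve positivity, converges for every system if $\sum\lambda_p=\infty$ and $\sum\lambda_p^3<\infty$ (Theorem 3).
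* A $60\times6$ system and its perturbations show that the order of the threshold in Theorem 1 is sharp, and that neither the nondegeneracy condition nor the condition $\sum\lambda_p^3<\infty$ can be omitted (Theorem 4).

Section 2 gives a formula for one cycle of the block methods. Sections 3 and 4 treat MART and RAMLA, Sect. 5 contains the counterexamples, and Sect. 6 draws some consequences.

Products, quotients, powers, exponentials and logarithms of vectors are taken componentwise. We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell^1$ norm, and $B^\dagger$ for the Moore-Penrose inverse. The Kullback-Leibler distance is

$$D(x,y)=\sum_j\big(x_j\log(x_j/y_j)-x_j+y_j\big).$$

We fix a lower bound $a>0$ for the nonzero entries of $A$ and an upper bound $\sigma$ for its column sums. The letter $C$ and the symbol $O(\cdot)$ refer to constants that are independent of the relaxation parameters and may change from line to line.

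## 2. Representation of a Cycle of the Block Methods

Partition the rows of $A$ into blocks $A_1,\dots,A_M$. For $z>0$ put

$$\rho(z)=\log(b/z)\quad\text{for MART},\qquad \rho(z)=b/z-\mathbf 1\quad\text{for RAMLA},$$

and let $\rho_\ell$ be the part of $\rho$ belonging to block $\ell$. With $\ell=k\bmod M+1$, the block methods are

$$x^{k+1}=x^k\exp\big(\lambda A_\ell^T\rho_\ell(Ax^k)\big)\qquad\text{(MART)}, \tag{2.1}$$

$$x^{k+1}=x^k\big(\mathbf 1+\lambda A_\ell^T\rho_\ell(Ax^k)\big)\qquad\text{(RAMLA)}. \tag{2.2}$$

The vector $-\rho(z)$ is the gradient of $D(z,b)$ for MART and of $D(b,z)$ for RAMLA. Each function is strictly convex and coercive, so it has a unique minimizer $z^*$ on the closed cone $\mathcal C=\{Ax:x\ge0\}$. Moreover $z^*>0$, because $\mathcal C$ contains positive vectors, while at $z_i=0$ the first function has slope $-\infty$ and the second is infinite.

With $r=\rho(z^*)$, optimality means that $r^T(z-z^*)\le0$ on $\mathcal C$, that is,

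$$A^Tr\le0,\qquad r^Tz^*=0. \tag{2.3}$$

The best approximate solutions form the polytope

$$X=\{x\ge0:Ax=z^*\}.$$

We call them Kullback-Leibler solutions for MART and maximum likelihood solutions for RAMLA.

We first show that the iterates stay in compact convex sets of the form

$$K(R,\delta)=\{x\ge0:\ \|x\|_1\le R,\ Ax\ge\delta\mathbf 1\},\qquad R,\delta>0 .$$

**Lemma 1.** *There is $\lambda'>0$, depending only on $b$ and $\sigma$, with the following property. Let either method use a parameter $\lambda_p\in(0,\lambda']$ in cycle $p$.*

(i) *All iterates are positive and lie in a set $K(R,\delta)$, where $R,\delta$ depend only on $b,a,\sigma,x^0$.*

(ii) *If $\sum\lambda_p=\infty$, all but finitely many iterates lie in a set $K(R,\delta)$, where $R,\delta$ depend only on $b,a,\sigma$.*

*Proof.* Put $\beta=\|b\|_1$, and choose $\lambda'<1/\sigma$ with $(\min_ib_i/2\beta)^{\lambda'\sigma}\ge1/2$. Consider a cycle with parameter $\lambda$ that starts at $x>0$. Let $\zeta_i$ be the value of $(Ax^k)_i$ at the step that uses row $i$. By the inequality of the arithmetic and geometric means, a step of either method multiplies coordinate $j$ by a number between

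$$\prod_i(b_i/\zeta_i)^{\lambda a_{ij}}\qquad\text{and}\qquad 1+\lambda\sum_ia_{ij}(b_i/\zeta_i-1), \tag{2.4}$$

where $i$ runs over the current block. The step therefore preserves positivity and adds at most $\lambda\sum_i(b_i-\zeta_i)$ to the $\ell^1$ norm.

If $\|\zeta\|_1\ge2\beta$, the cycle lowers the $\ell^1$ norm by at least $\lambda\beta$. If $\|\zeta\|_1<2\beta$, the lower bound in (2.4) gives $\zeta\ge Ax/2$, whence $\|x\|_1<4\beta/a$. During any part of a cycle the norm grows by at most $\lambda\beta$. Thus it never exceeds $\max(\|x^0\|_1,4\beta/a)+2\lambda'\beta$. If $\sum\lambda_p=\infty$, it is eventually at most $4\beta/a+2\lambda'\beta$.

Now suppose that $\|x^k\|_1\le R$ from some cycle on. Choose $\theta\ge0$ with $\log(b_i/\sigma R)\ge-\theta$ for all $i$. By (2.4), no part of such a cycle multiplies a coordinate by less than $\exp(-\lambda\sigma\theta)$.

Fix $i$. Let $\xi,\xi',\xi^+$ be the values of $\log(b_i/(Ax^k)_i)$ at the start of the cycle, at the step that uses row $i$, and at the end. Then $\xi'\le\xi+\lambda\sigma\theta$, and (2.4) gives $\xi^+\le\xi'-\lambda a\max(\xi',0)+\lambda\sigma\theta$. Hence

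$$\xi^+\le(1-\lambda a)\xi+2\lambda\sigma\theta .$$

So $\xi$ never exceeds the larger of its initial value and $2\sigma\theta/a$. If $\sum\lambda_p=\infty$, its upper limit is at most $2\sigma\theta/a$. Together with $Ax^0\ge a(\min_jx_j^0)\mathbf 1$, this gives the lower bounds in (i) and (ii). □

From now on $K$ is a set $K(R,\delta)$. Since $\rho$ acts componentwise with negative derivatives, there is $\alpha>0$ such that

$$\big(\rho(z)-\rho(z')\big)^T(z-z')\le-\alpha\|z-z'\|^2,\qquad z,z'\in AK. \tag{2.5}$$

**Lemma 2.** *For small $\lambda$, one cycle takes $x\in K$ to $x^+=x\exp(\lambda V(x))$, where*

$$V(x)=A^T\big(\rho(Ax)+\lambda h(x)\big)-\tfrac\lambda2\big(q(Ax)+\lambda f(x)\big). \tag{2.6}$$

*For MART, $q=f=0$. For RAMLA, $q(z)=\sum_\ell(A_\ell^T\rho_\ell(z))^2$. The functions $h$ and $f$ depend on $\lambda$, but they are bounded and Lipschitz on $K$ with constants that depend only on $m,n,b,\sigma,R,\delta$.*

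*Proof.* The intermediate iterates of the cycle equal $x$ when $\lambda=0$. They are smooth functions of $(A,x,\lambda)$ near the compact set given by $0\le a_{ij}\le\sigma$, $x\in K$, $\lambda=0$. Hence the values of $\rho$ used during the cycle form a vector $\rho(Ax)+\lambda h(x)$ with $h$ smooth.

Let $g_\ell$ be $A_\ell^T$ times block $\ell$ of this vector. For MART, $V=\sum g_\ell$. For RAMLA, $V=\sum\lambda^{-1}\log(\mathbf 1+\lambda g_\ell)$. This differs from $\sum(g_\ell-\frac\lambda2g_\ell^2)$ by $\lambda^2$ times a smooth function, which gives (2.6). □

Since $\exp t\le1+t+t^2$ for $|t|\le1$, we have for small $\lambda$, every $\bar x\ge0$ and every positive $x\in K$,

$$\begin{aligned}D(\bar x,x^+)-D(\bar x,x)&=\sum_jx_j\big(\exp(\lambda V_j(x))-1\big)-\lambda\bar x^TV(x)\\&\le\lambda V(x)^T(x-\bar x)+\lambda^2\sum_jx_jV_j(x)^2 .\end{aligned} \tag{2.7}$$

All later estimates rest on (2.6) and (2.7).

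In Sects. 3 and 4 we put $\delta_0=\frac12\min_iz_i^*$. We take $K$ large enough to contain both the set in Lemma 1(ii) and

$$U=\{x\ge0:\|Ax-z^*\|\le\delta_0\}.$$

This choice does not depend on $x^0$.

## 3. The Effect of Strong Underrelaxation on MART

For $z\in\mathcal C$, let $\pi(z)$ be the unique minimizer of $D(x,x^0)$ subject to $x\ge0$, $Ax=z$. Thus $\pi(z^*)$ is the Kullback-Leibler solution of least entropy relative to $x^0$. Define

$$\chi(A)=\max\|B^\dagger\|,$$

where $B$ runs over the matrices formed by linearly independent columns of $A$. This is the condition measure associated with the work of Stewart [21] and Todd [23] on weighted least squares.

**Theorem 1.** *There are $\gamma,C>0$, depending only on $m,n,b,a,\sigma$, such that the following holds. If $0<\lambda\le\gamma/\chi(A)$, then (2.1) has a limit cycle for every $x^0>0$, and $x^*(\lambda)=\lim_px^{pM}$ satisfies*

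$$\|x^*(\lambda)-\pi(z^*)\|\le C\chi(A)\lambda. \tag{3.1}$$

The proof uses three lemmas. Their constants have the stated dependence, because $z^*$ is bounded above and below in terms of $b,a,\sigma$. Indeed, $r^Tz^*=0$ and $D(z^*,b)\ge0$ give $\|z^*\|_1\le\|b\|_1$. This bounds $r$ from below, and then $A^Tr\le0$ bounds it from above. Also $\chi(A)\ge1/\sigma$, so a small $\gamma$ forces $\lambda$ to be small.

As in population dynamics [17], call $\hat x\in K$ *saturated* if

$$V(\hat x)\le0,\qquad \hat x^TV(\hat x)=0 .$$

Equivalently, $V(\hat x)^T(x-\hat x)\le0$ for all $x\ge0$. The use of $D(\hat x,\cdot)$ as a Lyapunov function is classical in that subject. The first lemma holds for both methods.

**Lemma 3.** *Let $\lambda$ be small and $\hat x$ saturated. For positive $x\in K$ and $\Delta=x-\hat x$,*

$$D(\hat x,x^+)-D(\hat x,x)\le\tfrac\lambda2V(\hat x)^Tx-\tfrac{\alpha\lambda}2\|A\Delta\|^2+C\lambda^3\|\Delta\|^2. \tag{3.2}$$

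*Proof.* Put $W=V(x)-V(\hat x)$. By (2.5) and (2.6),

$$\|W\|\le C\big(\|A\Delta\|+\lambda\|\Delta\|\big),$$

$$W^T\Delta\le-\alpha\|A\Delta\|^2+C\lambda\|A\Delta\|\|\Delta\|+C\lambda^2\|\Delta\|^2\le-\tfrac{3\alpha}4\|A\Delta\|^2+C\lambda^2\|\Delta\|^2 .$$

Saturation gives $V(\hat x)^T\Delta=V(\hat x)^Tx$ and

$$\sum_jx_jV_j(x)^2\le2\sum_jx_jV_j(\hat x)^2+C\|W\|^2\le-CV(\hat x)^Tx+C\|W\|^2 .$$

Substitution in (2.7) gives (3.2). □

The last term of (3.2) is the obstacle, since $\Delta$ may lie in the nullspace of $A$. The next lemma removes it for MART, including on the boundary of the orthant. The exchange argument in its proof is familiar from proximity theorems for separable convex programs [16].

**Lemma 4.** *For all $x^0>0$ and $z,z'\in\mathcal C$,*

$$\|\pi(z)-\pi(z')\|\le\chi(A)\|z-z'\| .$$

*Proof.* Let $x=\pi(z)$, $x'=\pi(z')$ and $d=x-x'$. Let $\mathcal O$ be the cone of vectors $v$ such that $v_jd_j\ge0$ for all $j$, and $v_j=0$ whenever $d_j=0$.

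Suppose that $0\ne v\in\mathcal O$ and $Av=0$. Scale $v$ so that $|v_j|\le|d_j|$ for all $j$. Then $x_j-v_j$ and $x_j'+v_j$ lie between $x_j$ and $x'_j$, and their sum is $x_j+x_j'$. Convexity in each coordinate gives

$$D(x-v,x^0)+D(x'+v,x^0)\le D(x,x^0)+D(x',x^0).$$

The vectors $x-v$ and $x'+v$ are feasible for the problems defining $\pi(z)$ and $\pi(z')$. This contradicts uniqueness of the minimizers.

The polyhedron $\{v\in\mathcal O:Av=z-z'\}$ is therefore bounded. Each of its vertices is supported on linearly independent columns of $A$, and so has norm at most $\chi(A)\|z-z'\|$. The vector $d$ is a convex combination of these vertices. □

We shall use the theorem of Hartman and Stampacchia [14]: if $F$ is a continuous vector field on a nonempty compact convex set $Z$, there is $\hat z\in Z$ with $F(\hat z)^T(z-\hat z)\le0$ for all $z\in Z$.

**Lemma 5.** *For small $\lambda$ there is $\hat z\in\mathcal C$ such that $\|\hat z-z^*\|\le C\lambda$ and $\pi(\hat z)$ is saturated.*

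*Proof.* Take $Z=\{z\in\mathcal C:\|z-z^*\|\le\delta_0\}$ and $F(z)=\rho(z)+\lambda h(\pi(z))$. This field is defined because $\pi(Z)\subset U$, and it is continuous by Lemma 4. For the resulting point $\hat z$, (2.3) and (2.5) give

$$0\le F(\hat z)^T(\hat z-z^*)\le-\alpha\|\hat z-z^*\|^2+C\lambda\|\hat z-z^*\| .$$

Thus $\|\hat z-z^*\|\le C\lambda<\delta_0$. By convexity, $F(\hat z)^T(z-\hat z)\le0$ then holds for all $z\in\mathcal C$. Since $V(\pi(\hat z))=A^TF(\hat z)$, the point $\pi(\hat z)$ is saturated. □

*Proof of Theorem 1.* By (2.1), $\log(x^k/x^0)$ lies in the range of $A^T$. This is the optimality condition for $x^k=\pi(Ax^k)$. With $\hat x=\pi(\hat z)$ and $\Delta_p=x^{pM}-\hat x$, Lemma 4 therefore gives

$$\|\Delta_p\|\le\chi(A)\|A\Delta_p\| .$$

For large $p$ we have $x^{pM}\in K$. If $\gamma$ is small, Lemma 3 yields

$$D(\hat x,x^{(p+1)M})-D(\hat x,x^{pM})\le-\lambda\big(\tfrac\alpha2-C\gamma^2\big)\|A\Delta_p\|^2\le-\frac{\alpha\lambda}{4\chi(A)^2}\|\Delta_p\|^2 .$$

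Hence $\sum_p\|\Delta_p\|^2<\infty$, and $x^{pM}\to\hat x$. The other cyclic subsequences converge by continuity. Lemmas 4 and 5 give (3.1). □

## 4. The Effect of Strong Underrelaxation on RAMLA

For RAMLA, the term $q$ in (2.6) moves $\log(x^k/x^0)$ out of the range of $A^T$. It is small, but it acts in every cycle. Put

$$c=q(z^*)=\sum_{\ell=1}^M(A_\ell^Tr_\ell)^2,\qquad X_c=\operatorname*{argmin}_{x\in X}\,c^Tx. \tag{4.1}$$

For the method (1.3), $c_j=\sum_ia_{ij}^2r_i^2$. Since $c\ge0$, the function $c^Tx$ is a weighted $\ell^1$ norm on the orthant, possibly with some zero weights.

A *circuit* of $A$ is a nonzero null vector with minimal support. Let $J=\{j:(A^Tr)_j=0\}$. Our nondegeneracy condition is

$$c^Tv\ne0\quad\text{for every circuit }v\text{ supported in }J. \tag{4.2}$$

It holds if $A$ has full column rank. It also holds if (1.1) is inconsistent and every set of at most $m$ columns is independent, because the columns indexed by $J$ are orthogonal to $r\neq0$. An example where $X$ is not a single point is given in Sect. 6.

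In this section constants may depend on $A$, $b$ and the blocks, but not on $x^0$.

**Theorem 2.** *There are $\lambda_0,C>0$ such that for $0<\lambda\le\lambda_0$ and every $x^0>0$ the iterates of (2.2) have the following properties.*

(i) $\displaystyle\limsup_{P\to\infty}\frac1P\sum_{p<P}\operatorname{dist}(x^{pM},X_c)\le C\lambda$.

(ii) *If (4.2) holds, then $X_c$ is a single point $x_c$ and there is a limit cycle. The limit $x^*(\lambda)=\lim_px^{pM}$ is independent of $x^0$, has at most $\operatorname{rank}A$ nonzero coordinates, and satisfies $\|x^*(\lambda)-x_c\|\le C\lambda$.*

**Theorem 3.** *Let (2.2) use the parameter $\lambda_p\in(0,1/\sigma)$ in cycle $p$, where $\sum\lambda_p=\infty$ and $\sum\lambda_p^3<\infty$. Then $x^k$ converges to a point of $X$. If $\sum\lambda_p^2=\infty$, the limit lies in $X_c$.*

By linear programming duality we can write

$$c=A^T\eta+s,\qquad s\ge0,\qquad X_c=\{x\in X:s^Tx=0\}.$$

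Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Here it gives

$$\operatorname{dist}(x,X_c)\le C\big(\|Ax-z^*\|+s^Tx\big),\qquad x\ge0. \tag{4.3}$$

**Lemma 6.** *Let $\lambda$ be small, $\bar x\in X$, $x\in K$ and $e=Ax-z^*$. Then*

$$V(x)^T(x-\bar x)\le r^TAx-\tfrac\alpha2\|e\|^2-\tfrac\lambda2s^T(x-\bar x)+C\lambda^2. \tag{4.4}$$

*If $x>0$, then also*

$$D(\bar x,x^+)-D(\bar x,x)\le-\tfrac{\alpha\lambda}4\|e\|^2-\tfrac{\lambda^2}2s^T(x-\bar x)+C\lambda^3. \tag{4.5}$$

*Proof.* By (2.3) and (2.5),

$$\big(\rho(Ax)+\lambda h(x)\big)^Te\le r^TAx-\alpha\|e\|^2+C\lambda\|e\| .$$

Since $q(Ax)=c+O(\|e\|)$ and $c^T(x-\bar x)=\eta^Te+s^T(x-\bar x)$,

$$\big(q(Ax)+\lambda f(x)\big)^T(x-\bar x)=s^T(x-\bar x)+O(\|e\|+\lambda).$$

These two estimates and (2.6) prove (4.4). Next, $V(x)=A^Tr+O(\|e\|+\lambda)$ and $A^Tr\le0$, so

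$$\sum_jx_jV_j(x)^2\le-Cr^TAx+C(\|e\|^2+\lambda^2).$$

Insert this and (4.4) in (2.7). For small $\lambda$ the terms containing $r^TAx\le0$ have a nonpositive sum, and (4.5) follows. □

*Proof of Theorem 2.* (i) Take $\bar x\in X_c$ and sum (4.5) over the cycles after the iterates have entered $K$ for good. The upper limits of the averages of $\|e\|^2$ and $s^Tx$ are at most $C\lambda^2$ and $C\lambda$, respectively. Now use (4.3) and the Cauchy-Schwarz inequality.

(ii) Points of $X_c$ are supported in $\{j\in J:s_j=0\}$. If there were two of them, this set would support a circuit $v$, and $c^Tv=s^Tv=0$ would contradict (4.2). So $X_c=\{x_c\}$.

Apply the Hartman-Stampacchia theorem to $V$ on $U$. The resulting point $\hat x$ satisfies $V(\hat x)^T(\hat x-x_c)\ge0$. By (4.4),

$$\|A\hat x-z^*\|\le C\lambda,\qquad s^T\hat x\le C\lambda .$$

As in Lemma 5, it follows that $\hat x$ is saturated. By (4.3), $\|\hat x-x_c\|\le C\lambda$. By (2.6),

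$$V(\hat x)=A^T\big(r+O(\lambda)\big)-\tfrac\lambda2c+O(\lambda^2). \tag{4.6}$$

There are finitely many circuits $v$ supported in $J$ with $\|v\|_1=1$. Choose $\theta>0$ with $|c^Tv|\ge4\theta$ for all of them, and put

$$H=\{j:|V_j(\hat x)|\le\theta\lambda\}.$$

For small $\lambda$, (4.6) shows that $H\subset J$. If $H$ supported one of these circuits, we would have

$$\theta\lambda\ge|V(\hat x)^Tv|\ge2\theta\lambda-C\lambda^2,$$

which is false for small $\lambda$. Thus the columns indexed by $H$ are independent. Outside $H$ we have $\hat x_j=0$, which gives the bound on the support of $\hat x$.

For $x\in K$ and $\Delta=x-\hat x$, independence gives $\|\Delta\|\le C(\|A\Delta\|+\sum_{j\notin H}x_j)$. The sum is bounded, and it is at most $-V(\hat x)^Tx/(\theta\lambda)$. Consequently

$$\|\Delta\|^2\le C\|A\Delta\|^2-C\lambda^{-1}V(\hat x)^Tx .$$

For small $\lambda$, Lemma 3 now gives

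$$D(\hat x,x^+)-D(\hat x,x)\le\tfrac\lambda4V(\hat x)^Tx-\tfrac{\alpha\lambda}4\|A\Delta\|^2\le-C^{-1}\lambda^2\|\Delta\|^2 .$$

Summation shows that $x^{pM}\to\hat x$ for every $x^0>0$. The other cyclic subsequences converge by continuity. □

*Proof of Theorem 3.* The iterates are positive and $\lambda_p\to0$, so Lemmas 1 and 6 apply from some cycle on. Let $Y=X$ if $\sum\lambda_p^2<\infty$, and $Y=X_c$ otherwise. For $\bar x\in Y$, (4.5) shows that the increases of $D(\bar x,x^{pM})$ are summable. Hence this sequence converges.

Write $e^p=Ax^{pM}-z^*$. In the first case (4.5) also gives $\sum\lambda_p\|e^p\|^2<\infty$. In the second it gives $\sum\lambda_p^2(\|e^p\|^2+s^Tx^{pM})<\infty$. In both cases $\{x^{pM}\}$ has a cluster point $\bar x\in Y$.

For this point, $D(\bar x,x^{pM})$ tends to zero along a subsequence, and therefore along the whole sequence. Thus $x^{pM}\to\bar x$. Within cycle $p$ the iterates move by $O(\lambda_p)$, so $x^k\to\bar x$. □

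## 5. Systems Without Limit Cycles

The term of order $\lambda^3$ in (3.2) and (4.5) corresponds to an actual motion along $X_c$. We now construct systems in which this motion is prescribed. All blocks in this section are single rows.

Let $N\ge2$, and let $\Pi$ be an $N\times N$ matrix with zero diagonal and odd integers elsewhere. For $1\le t\le N$, define two vectors in $\mathbb Z^N$, both with coordinate $t$ equal to zero. The other coordinates of $o_t$ are $1$, and those of $v_t$ are $(v_t)_{t'}=\Pi_{tt'}-1$.

Since $v_t$ has even entries, there is a finite list of vectors in $\{-1,1\}^N$ with sum $-v_t$. Form the segment

$$\text{the list},\quad o_t,\quad\text{the negatives of the vectors in the list},\quad -o_t .$$

Concatenate the $N$ segments into a sequence $w_1,\dots,w_L$, and put $S_l=w_1+\dots+w_{l-1}$. Every segment has sum zero. The set $Z_t=\{l:w_{lt}=0\}$ has exactly two elements, at which $(w_l,S_l)$ equals $(o_t,-v_t)$ and $(-o_t,o_t)$. Therefore

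$$\sum_{l\in Z_t}w_l=0,\qquad\sum_{l\in Z_t}w_{lt'}S_{lt'}=-\Pi_{tt'} . \tag{5.1}$$

The matrix $A$ has $M=2L$ rows and $2N$ columns, indexed by the pairs $(t,\pm)$. Row $2l-1$ has entries $1\pm w_{lt}$, and row $2l$ consists of ones. For RAMLA the data in the odd and even rows are $3/2$ and $1/2$. For MART they are $\exp(1/2)$ and $\exp(-1/2)$.

In both cases $r=\rho(\mathbf 1)=(\frac12,-\frac12,\frac12,\dots)$ satisfies $A^Tr=0$. The point $\bar x=\mathbf 1/(2N)$ has $A\bar x=\mathbf 1$, so $z^*=\mathbf 1$. Moreover $c=\frac14(3L-2)\mathbf 1$.

For $0<\varepsilon\le1$, obtain $A^\varepsilon$ from $A$ as follows: for each $t$ and each $l\in Z_t$, add $\varepsilon$ to the two entries of row $2l-1$ in the columns $(t,\pm)$.

We observe the iterates through

$$u_t=\tfrac12\log(x_{t+}x_{t-}),\qquad y=\frac{\exp u}{\|\exp u\|_1},\qquad e=Ax-\mathbf 1 .$$

Their values at $x^{pM}$ are denoted by $u^p,y^p,e^p$. Constants may now depend on $x^0$, but not on $\varepsilon$.

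**Theorem 4.** (i) *Apply RAMLA to $A$ with a constant parameter $\lambda$ and any $x^0>0$. As $\lambda\to0$, the vector $y^{\lfloor8T/(3\lambda^3)\rfloor}$ converges, uniformly for $T$ in bounded intervals, to the solution of the replicator equation*

$$\frac{dy_t}{dT}=y_t\big((\Pi y)_t-y^T\Pi y\big),\qquad y(0)=y^0. \tag{5.2}$$

*For the remaining statements take*

$$\Pi=\begin{pmatrix}0&1&-3\\-3&0&1\\1&-3&0\end{pmatrix} \tag{5.3}$$

*and lists of length four, so that $A$ is $60\times6$. Let $x^0>0$ be such that the three products $x^0_{t+}x^0_{t-}$ are not all equal. There is $\lambda''>0$, depending on $x^0$, with the following properties.*

(ii) *If RAMLA is applied to $A$ with parameters $\lambda_p\in(0,\lambda'']$ and $\sum\lambda_p^3=\infty$, then $\{x^{pM}\}$ does not converge. This includes every constant parameter $\lambda\le\lambda''$.*

(iii) *If MART is applied to $A^\varepsilon$ with $0<8\varepsilon\le\lambda\le\lambda''$, then $\{x^{pM}\}$ does not converge. Moreover $\chi(A^\varepsilon)\le C/\varepsilon$.*

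We treat the two methods together, with $\bar\lambda=\sup\lambda_p$. For RAMLA put

$$\varepsilon=0,\qquad\tau_p=\tfrac38\lambda_p^3,\qquad\kappa=0 .$$

For MART on $A^\varepsilon$, with constant $\lambda_p=\lambda\ge8\varepsilon$, put

$$\tau_p=\tfrac12\lambda^2\varepsilon,\qquad\kappa=4\varepsilon/\lambda\le\tfrac12 .$$

In both cases let $T_P=\sum_{p<P}\tau_p$.

**Lemma 7.** *If $\bar\lambda$ is small, then for all $P$*

$$\sum_{p<P}\lambda_p\|e^p\|^2\le C+C\sum_{p<P}\lambda_p^3. \tag{5.4}$$

*Furthermore, there are scalars $\mu_p$ and vectors $E^p$ such that*

$$u^{p+1}=u^p+\mu_p\mathbf 1+\tau_p(\Pi-\kappa I)y^p+E^p,\qquad\sum_{p<P}\|E^p\|\le C\bar\lambda(1+T_P). \tag{5.5}$$

*Proof.* Since $A\le A^\varepsilon\le2A$, Lemma 1(i) keeps all iterates in one set $K$, independent of $\varepsilon$ and of the parameters. Consider a cycle from $x$ with parameter $\lambda$, and put $\omega=\|e\|+\lambda$. The values of $\rho$ used during the cycle form a vector

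$$\hat\rho=\rho(Ax)+O(\lambda)=r+O(\omega).$$

For RAMLA, $V=A^T\hat\rho-\frac\lambda2c+O(\lambda\omega)$. For MART, $(A^\varepsilon-A)^Tr=\varepsilon\mathbf 1$, so $V=A^T\hat\rho+\varepsilon\mathbf 1+O(\lambda\omega)$. In both cases the middle term is an $O(\lambda)$ multiple of $\mathbf 1$. The number

$$e_0=\mathbf 1^T(x-\bar x)=\|x\|_1-1$$

is the common value of the even coordinates of $e$. Using $A^Tr=0$, $r^Te=0$ and (2.5), we obtain

$$V=O(\omega),\qquad V^T(x-\bar x)\le-\alpha\|e\|^2+C\lambda\omega .$$

By (2.7),

$$D(\bar x,x^+)-D(\bar x,x)\le-\tfrac{\alpha\lambda}2\|e\|^2+C\lambda^3 .$$

Summation proves (5.4).

Put $d_t=x_{t+}-x_{t-}$. Then $e_{2l-1}=e_0+w_l^Td$. The vectors $o_t$ span $\mathbb R^N$, so $d=O(\|e\|)$. Now $2\exp u_t$ differs from $x_{t+}+x_{t-}$ by at most $|d_t|$. Summing over $t$ gives $2\|\exp u\|_1=1+O(\|e\|)$, and hence

$$x_{t+}+x_{t-}=y_t+O(\|e\|). \tag{5.6}$$

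In either method, row $i$ multiplies coordinate $j$ by $1+\lambda a_{ij}r_i+O(\lambda\omega)$. Just before row $2l-1$ is used, coordinate $(t,\pm)$ therefore equals

$$x_{t\pm}\big(1\pm\tfrac\lambda2S_{lt}+O(\lambda\omega)\big).$$

Let $\zeta_l$ be the product of row $2l-1$ with that iterate. For $l\in Z_t$, (5.6) gives

$$\zeta_l=1+e_0+w_l^Td+\tfrac\lambda2\sum_{t'}w_{lt'}S_{lt'}y_{t'}+\varepsilon y_t+O(\omega^2).$$

By (5.1),

$$\sum_{l\in Z_t}(\zeta_l-1)=2e_0-\tfrac\lambda2(\Pi y)_t+2\varepsilon y_t+O(\omega^2). \tag{5.7}$$

An even row changes all $u_t$ by the same amount. Row $2l-1$ changes all $u_t$ with $w_{lt}\ne0$ by the same amount, and there is an extra increment when $l\in Z_t$.

For MART this extra increment is

$$\lambda\varepsilon\big(\tfrac12-\log\zeta_l\big)=\lambda\varepsilon\big(\tfrac12-(\zeta_l-1)+O(\omega^2)\big).$$

For RAMLA, put $\nu=3/(2\zeta_l)-1$. The row multiplies $x_{t+}x_{t-}$ by $(1+\lambda\nu)^2-\lambda^2\nu^2w_{lt}^2$. The extra increment is thus

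$$-\tfrac12\log\Big(1-\frac{\lambda^2\nu^2}{(1+\lambda\nu)^2}\Big)=\lambda^2\Big(\frac{1-\lambda}8-\frac34(\zeta_l-1)+O(\omega^2)\Big).$$

Sum over the two indices in $Z_t$, use (5.7), and collect the terms independent of $t$ in $\mu_p$. This gives the recursion in (5.5), with $\|E^p\|\le C\lambda\varepsilon\omega^2$ for MART and $\|E^p\|\le C\lambda_p^2\omega^2$ for RAMLA.

By (5.4), the sums of these errors over $p<P$ are at most $C\varepsilon(1+P\lambda^3)$ and $C\bar\lambda(1+\sum_{p<P}\lambda_p^3)$, respectively. Both are bounded by $C\bar\lambda(1+T_P)$. □

*Proof of Theorem 4.* (i) The map $u\mapsto y$ is bounded, Lipschitz, and unchanged when a multiple of $\mathbf 1$ is added to $u$. After the terms $\mu_p\mathbf 1$ are removed, (5.5) is Euler's method for $du/dT=\Pi y(u)$ with step $3\lambda^3/8$. Its perturbations have total size $O(\lambda)$ on bounded time intervals. The discrete Gronwall inequality gives convergence, and $y(u(T))$ solves (5.2).

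(ii), (iii) Let $\bar y=\mathbf 1/3$. For (5.3), $\Pi\bar y$ is a multiple of $\mathbf 1$, and $v^T\Pi v=\|v\|^2$ whenever $\mathbf 1^Tv=0$. We use the usual Lyapunov function of the rock-scissors-paper game [17],

$$\Phi=-\tfrac13\sum_t\log(3y_t).$$

It is nonnegative and vanishes only at $\bar y$. As a function of $u$ it is convex, with gradient $y-\bar y$. So (5.5) gives

$$\Phi^{p+1}\ge\Phi^p+\tfrac12\tau_p\|y^p-\bar y\|^2-\|E^p\| .$$

By hypothesis $\Phi^0=2\varphi>0$. Choose $\theta>0$ with $\frac12\|y-\bar y\|^2\ge\theta$ whenever $\Phi\ge\varphi$. If $\Phi^p\ge\varphi$ for all $p<P$ and $\bar\lambda$ is small, then

$$\Phi^P\ge2\varphi+\theta T_P-C\bar\lambda(1+T_P)\ge\varphi+\tfrac12\theta T_P .$$

By induction this holds for all $P$. Since $T_P\to\infty$, we have $\Phi^P\to\infty$.

Suppose that $x^{pM}$ converges. By (5.4) and $\sum\lambda_p=\infty$, the limit of $e^p$ has norm at most $C\bar\lambda$. For small $\bar\lambda$, the limit of $\|\exp u^p\|_1$ is then positive, so $y^p$ converges to some $y^\infty$. As $\Phi^p\to\infty$, some coordinate of $y^\infty$ is zero.

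We can therefore choose $t,t'$ such that $y^\infty$ is supported in $\{t,t'\}$, $y_{t'}^\infty>0$, $\Pi_{tt'}=1$ and $\Pi_{t't}=-3$. Then

$$\big((\Pi-\kappa I)y^\infty\big)_t-\big((\Pi-\kappa I)y^\infty\big)_{t'}=(1+\kappa)y_{t'}^\infty+(3-\kappa)y_t^\infty\ge1 .$$

By (5.5), $u_t^P-u_{t'}^P-(\frac12-C\bar\lambda)T_P$ is bounded below. For small $\bar\lambda$ this forces $y_t^P/y_{t'}^P\to\infty$, contradicting $y_{t'}^\infty>0$.

It remains to bound $\chi(A^\varepsilon)$. For any $x\in\mathbb R^6$, the coordinates of $A^\varepsilon x$ include $\mathbf 1^Tx$ and the numbers

$$\mathbf 1^Tx\pm o_t^Td+\varepsilon(x_{t+}+x_{t-}).$$

Taking sums and differences gives $\|x\|\le C\varepsilon^{-1}\|A^\varepsilon x\|$. Hence $\chi(A^\varepsilon)\le C/\varepsilon$. □

## 6. Discussion

The constant $\gamma$ of Theorem 1 can be taken the same for all the matrices $A^\varepsilon$. For these systems, MART has a limit cycle from every positive starting point when $\lambda\le\gamma\varepsilon/C$. From the starting points of Theorem 4 it has none when $8\varepsilon\le\lambda\le\lambda''$. The threshold of order $1/\chi(A)$ is therefore sharp. In particular, no positive threshold is valid throughout a neighborhood of the $60\times6$ matrix $A$. This contrasts with the threshold for Kaczmarz's method in [8], which depends only on the norms of the blocks.

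If each block sums a contingency table to one of its margins, then (2.1) is iterative proportional fitting with the correction factors raised to the power $\lambda$. Theorem 1 covers any finite family of positive margins, compatible or not. For small $\lambda$ the damped procedure has a limit cycle. This cycle lies within $O(\lambda)$ of the table that has least entropy relative to $x^0$ among those whose margins minimize $D(Ax,b)$.

The two methods already differ for the equations

$$x_1+2x_2=1,\qquad x_1+2x_2=3,$$

used one at a time. As $\lambda\to0$, the MART cycles tend to a positive point of the line $x_1+2x_2=\sqrt3$ that depends on $x^0$. For RAMLA, $X$ is the nonnegative part of the line $x_1+2x_2=2$, and $c=(\frac12,2)$. Condition (4.2) holds, so the cycles tend to the vertex $(2,0)$ from every positive starting point.

The weights $c$ are determined by the residuals and vanish for consistent data, so this preference for sparse solutions is caused by the inconsistency. A related weighted $\ell^1$ bias is known for stochastic gradient descent with random label noise [20]. In RAMLA it arises with a fixed cyclic order and fixed data.
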